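\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\begin{center}
{\Large\textbf{Sharp uniform consistency of the integrated local depth}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Fernandez-Piana and Svarc state that the empirical Integrated Dual Local Depth on a separable Banach space is uniformly strongly consistent when the locality level $\beta$ is fixed and the projections have second moments. We remove the moment condition, treat all locality levels at once, and show that the minimax uniform rate is $\sqrt{\log(e/\beta)/(n\beta)}$. Our main result is that integration over Gaussian directions removes the logarithm for broad classes of data of dimension at least two, including functional data. For finite mixtures of Gaussian, Student or log-concave laws the uniform error is almost surely $O(\sqrt{\log\log n/(n\beta)})$, which cannot be improved. For these laws $n\beta_n/\log\log n\to\infty$ suffices for uniform strong consistency, whereas on the real line $n\beta_n/\log n\to\infty$ is necessary.
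\end{abstract}

\section{Introduction}

A depth function ranks points from the most central to the most outlying. A population made of several groups has several centers, and local depths find them by measuring centrality inside a neighborhood of each point. Small neighborhoods show more detail but hold fewer observations. It is therefore natural to ask how small they can be before the empirical depth stops being reliable.

Agostinelli and Romanazzi \cite{AR11} use neighborhoods of fixed size, and Paindaveine and Van Bever \cite{PB13} use neighborhoods of fixed probability $\beta$. For depths of the first kind in $\RR^d$, Francisci et al.\ \cite{FANV23} obtain uniform limit theorems and a Bernstein inequality under a Vapnik--Chervonenkis condition. Their conditions for shrinking neighborhoods contain a factor $\log n$. For depths of the second kind, Wang et al.\ \cite{WLM25} prove pointwise consistency of an average over $\beta$, and Gismondi et al.\ \cite{GRP26} prove uniform consistency on the sphere for fixed $\beta$. Among global depths, consistency of integrated depths is studied by Cuevas and Fraiman \cite{CF09} and Nagy et al.\ \cite{NGOH16}, and Gnettner et al.\ \cite{GYK26} give a dimension-free rate for the spatial depth.

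The closest work is that of Fernandez-Piana and Svarc \cite{FS}. Their Integrated Dual Local Depth (IDLD) averages a univariate local depth over directions $f$ drawn from a measure $Q$ on the dual of a Banach space. Their Theorem 2 states that the empirical IDLD converges almost surely, uniformly over the space, if $\beta$ is fixed and $Ef(X)^2<\infty$ for all $f$. Their estimates bound the mean error by a quantity of order $\beta^{-2}n^{-1/2}$, which is small only if $\beta\gg n^{-1/4}$. We know of no later improvement.

We strengthen that theorem in three steps. First, for any $Q$ and without moments, the uniform error is at most of order $\sqrt{\log(e/\beta)/(n\beta)}$ (Theorem \ref{t1}). This is what the oscillations of the univariate empirical process suggest (Stute \cite{S82}). It leads to the condition $n\beta_n/\log n\to\infty$, familiar from nearest neighbor density estimation (Devroye and Wagner \cite{DW77}).

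Second, when $Q$ is Gaussian or uniform on a sphere, the two choices recommended in \cite{CF09,FS}, the logarithm can be replaced by an index of the overlap between neighborhoods in different directions (Theorem \ref{t2}). In the usual models of dimension at least two this index is bounded or of order $\log\log(1/\beta)$. Then $n\beta_n/\log\log n\to\infty$ is enough for strong consistency over the whole space. This is the threshold found by Kiefer \cite{K72} for a single shrinking interval. In particular, the integrated depth can be uniformly consistent although almost none of the univariate depths that it averages is. Such a result cannot be reached by moving the supremum inside the integral, as is done in \cite{FS}.

Third, both rates are minimax and neither threshold can be lowered (Theorems \ref{t3} and \ref{t4}).

Section 2 contains the definitions and Section 3 the upper bounds. Section 4 treats optimality, Section 5 treats depth regions, and Section 6 has some final comments. The proofs are collected in the Appendix.

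\section{General Framework and Definitions}

Let $F$ be a continuous distribution function on $\RR$, identified with its measure. For $z\in\RR$ and $\beta\in(0,1]$ put
\[
\lambda=\inf\{r>0:F(z+r)-F(z-r)\ge\beta\}\in(0,\infty],\qquad I^+=(z,z+\lambda],\quad I^-=(z-\lambda,z].
\]
The masses $U=F(I^+)$ and $V=F(I^-)$ add up to $\beta$. The simplicial local depth is
\[
LD^\beta(z,F)=2UV/\beta^2=\psi(U/\beta),\qquad \psi(p)=2p(1-p).
\]

Let $\EE$ be a separable Banach space and $X$ a random element of $\EE$ with law $P$. Let $Q$ be a probability measure on the dual $\EE'$, with the $\sigma$-field generated by the evaluations, and let $F_f$ be the distribution function of $f(X)$. Following \cite{FS},
\[
IDLD^\beta(x,P)=\int LD^\beta(f(x),F_f)\,dQ(f).
\]
Our only standing assumption is
\begin{equation}
F_f\text{ is continuous for $Q$-almost every }f.\tag{C}
\end{equation}
The empirical IDLD is defined in \cite{FS} under the stronger requirement that all non-null projections be absolutely continuous.

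We call $Q$ \emph{Gaussian} if $(f(x))_{x\in\EE}$ is a centered Gaussian process under $Q$, and \emph{non-degenerate} if $\int f(x)^2dQ(f)>0$ for all $x\neq0$. The population and empirical depths do not change when $f$ is multiplied by a positive number. Hence the Gaussian case covers the uniform law on the sphere of $\RR^d$.

\subsection{The overlap index}

Let $N\ge1$ be an integer and let $F_f$ be continuous. Put $t_0=-\infty$, $t_N=\infty$ and $t_j=F_f^{-1}(j/N)$ for $0<j<N$. The slabs $\{x:t_{j-1}<f(x)\le t_j\}$, $1\le j\le N$, are the \emph{cells} in direction $f$. Each has mass $1/N$.

In $\RR^2$ we identify an angle $\theta$ with the functional $y\mapsto y_1\cos\theta+y_2\sin\theta$, and we write $\omega$ for the uniform law on $[0,2\pi)$.

\begin{defn}
Let $\mu$ be a law on $\RR^2$ whose projections are continuous for almost every $\theta$, with cells $T_{\theta,1},\dots,T_{\theta,N}$. The score of a cell $T$ is
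\[
s(T)=\int\max_{j}N\mu(T\cap T_{\theta',j})\,d\omega(\theta')\in[1/N,1].
\]
The overlap index of $\mu$ is
\[
\Lambda_N(\mu)=\min_{q=1,2,\dots}\{q+\log(1+\Phi_q(\mu))\},\qquad \Phi_q(\mu)=\int\sum_{j=1}^Ns(T_{\theta,j})^q\,d\omega(\theta).
\]
For Gaussian $Q$, let $\tau=(g,h)$ have law $Q\otimes Q$ and let $\mu_\tau$ be the law of $(g(X),h(X))$ for fixed $\tau$. The overlap index of $P$ is $\bar\Lambda_N(P)=E_\tau\Lambda_N(\mu_\tau)$.
\end{defn}

Since $g\cos\theta+h\sin\theta$ has law $Q$, condition (C) makes this meaningful. The score is the best probability of guessing the cell of an observation in a fresh direction, given that it lies in $T$. We always have $1\le\bar\Lambda_N(P)\le1+\log(1+N)$, with equality on the right when $P$ is concentrated on a line. We say that a law has \emph{rank at least two} if it is not concentrated on an affine line. A law on $\EE$ is log-concave if its finite-dimensional linear images are.

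\begin{proposition}\label{p1}
Let $Q$ be Gaussian and non-degenerate, and let $\xi$ be a centered Gaussian element of rank at least two.
\begin{enumerate}[(a)]
\item $\bar\Lambda_N(P)$ is bounded in $N$ for the Gaussian laws of $x_0+\xi$, for the Student laws of $x_0+\xi/\sqrt{\chi^2_\nu/\nu}$ with $\nu>0$ and independent denominator, and for log-concave laws of rank at least two with bounded finite-dimensional support.
\item $\bar\Lambda_N(P)=O(\log\log N)$ for every log-concave law of rank at least two, and for the law of $Z+\xi$, where $Z$ is any random element independent of $\xi$ with $E\exp(\|Z\|^\gamma)<\infty$ for some $\gamma>0$.
\item If $P_1,\dots,P_A$ satisfy (C) and $K^{-1}\sum_aP_a\le P\le K\sum_aP_a$, then $\bar\Lambda_N(P)\le C_{A,K}\sum_a\bar\Lambda_N(P_a)$, where $C_{A,K}$ depends only on $A$ and $K$.
\end{enumerate}
\end{proposition}

Part (c) covers finite mixtures, also after multiplication by any density bounded away from zero and infinity. Let $\mathcal M_0$ be the class of laws obtained as in (c) from components in (a). Let $\mathcal M$ be the class obtained from components in (a) or (b).

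\section{Empirical Version and Asymptotic Results}

Let $X_1,X_2,\dots$ be independent with law $P$, on a complete probability space. From now on $1/n\le\beta\le1$ and $k=\lfloor n\beta\rfloor$. Given $f$ and $z$, let $d$ be the $k$th smallest of the distances $|f(X_i)-z|$, $i\le n$. Let $R^+$ and $R^-$ count the $f(X_i)$ in $(z,z+d]$ and in $(z-d,z]$. The empirical depths of \cite[Section 3]{FS} are
\[
ELD_n^\beta(z,f)=\frac{2R^+R^-}{k^2},\qquad EIDLD_n^\beta(x)=\int ELD_n^\beta(f(x),f)\,dQ(f).
\]
We study the uniform error
\[
\Delta_n(\beta)=\sup_{x\in\EE}\big|EIDLD_n^\beta(x)-IDLD^\beta(x,P)\big|.
\]

\begin{theorem}\label{t1}
There is an absolute constant $C$ such that, for all $\EE$, $P$ and $Q$ satisfying (C), the following hold with $\Lambda(\beta)=\log(e/\beta)$.
\begin{enumerate}[(a)]
\item For all $n$, $\beta$ and $t\ge0$,
\[
\PP\left(\Delta_n(\beta)>C\sqrt{\frac{\Lambda(\beta)+t}{n\beta}}\right)\le e^{-t}.
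\]
\item Almost surely, for all large $n$ and simultaneously for all $\beta\in[1/n,1]$,
\[
\Delta_n(\beta)\le C\sqrt{\frac{\Lambda(\beta)+\log\log n}{n\beta}}.
\]
\end{enumerate}
\end{theorem}

For fixed $\beta$, part (b) gives the conclusion of \cite[Theorem 2]{FS} with a rate and without moments. The next theorem is our main result.

\begin{theorem}\label{t2}
If $Q$ is Gaussian, then for every $P$ satisfying (C) both parts of Theorem \ref{t1} hold, again with an absolute constant, for
\[
\Lambda(\beta)=\bar\Lambda_{N_\beta}(P),
\]
where $N_\beta$ is the smallest of the numbers $1,2,4,\dots$ that is at least $1/(2\beta)$.
\end{theorem}

Since $N_\beta\le n$, Proposition \ref{p1} gives the following at once.

\begin{corollary}\label{c1}
Let $Q$ be Gaussian and non-degenerate. If $P\in\mathcal M$, then
\[
\limsup_{n\to\infty}\ \sup_{1/n\le\beta\le1}\sqrt{\frac{n\beta}{\log\log n}}\;\Delta_n(\beta)\le C_{P,Q}<\infty\quad\text{a.s.}
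\]
In particular $\Delta_n(\beta_n)\to0$ almost surely whenever $n\beta_n/\log\log n\to\infty$. If $P\in\mathcal M_0$, then also $E\Delta_n(\beta)\le C_{P,Q}(n\beta)^{-1/2}$ for all $n$ and $\beta$.
\end{corollary}

\section{Optimality}

For a class $\mathcal P$ of laws put
\[
\mathcal R_n(\beta,\mathcal P)=\inf_{\hat D}\sup_{P\in\mathcal P}E\sup_{x\in\EE}|\hat D(x)-IDLD^\beta(x,P)|,\qquad
r_n(\beta)=\min\left\{1,\sqrt{\frac{\log(e/\beta)}{n\beta}}\right\},
\]
where the infimum is over all estimators based on $n$ observations. Fix a \emph{Cauchy law} $P^*$ on $\EE$. By this we mean the law of $\xi/|\zeta|$, where $\xi$ is centered Gaussian with full support and $\zeta$ is an independent standard normal variable. Let $\mathcal P^*$ be the class of laws with $P^*/3\le P\le3P^*$. It lies in $\mathcal M_0$ when $\dim\EE\ge2$.

\begin{theorem}\label{t3}
\begin{enumerate}[(a)]
\item If $Q(\{0\})=0$ and $\mathcal P$ is the class of all laws satisfying (C), then $\mathcal R_n(\beta,\mathcal P)\asymp r_n(\beta)$, with absolute constants.
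\item If $Q$ is Gaussian and non-degenerate, there is $\beta_0>0$ such that for $1/n\le\beta\le\beta_0$,
\[
\mathcal R_n(\beta,\mathcal P^*)\asymp
\begin{cases}r_n(\beta)&\text{if }\dim\EE=1,\\ (n\beta)^{-1/2}&\text{if }2\le\dim\EE\le\infty,\end{cases}
\]
with constants depending only on $P^*$ and $Q$.
\end{enumerate}
The empirical IDLD attains each of these rates.
\end{theorem}

The thresholds are also sharp for a fixed distribution.

\begin{theorem}\label{t4}
Let $\beta_n\in[1/n,1]$.
\begin{enumerate}[(a)]
\item If $F_f$ is absolutely continuous for $Q$-almost every $f$ and $\Delta_n(\beta_n)\to0$ in probability, then $n\beta_n\to\infty$.
\item Let $\EE=\RR$ and let $P$ have a density that is continuous and positive on some open interval. Then $\Delta_n(\beta_n)\to0$, in probability or almost surely, if and only if $n\beta_n/\log n\to\infty$.
\item Let $\dim\EE\ge2$, let $Q$ be Gaussian and non-degenerate, and let $P=P^*$. If $\beta_n\le\beta_0$ and $n\beta_n\to\infty$, then almost surely
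\[
0<\limsup_{n\to\infty}\frac{\Delta_n(\beta_n)}{\min\{1,\sqrt{\log\log n/(n\beta_n)}\}}<\infty.
\]
\end{enumerate}
\end{theorem}

Thus, in the setting of Corollary \ref{c1}, for every $P\in\mathcal M_0$ uniform consistency in probability holds if and only if $n\beta_n\to\infty$. For $P^*$, strong consistency fails whenever $n\beta_n=O(\log\log n)$. For Gaussian data of rank at least two and $n\beta_n=\log n$, the IDLD is uniformly strongly consistent, while by (b) the univariate depth fails to be uniformly consistent in almost every direction.

\section{Local Depth Regions}

Let $R_\beta^\alpha=\{x:IDLD^\beta(x,P)\ge\alpha\}$ and $R_{n,\beta}^\alpha=\{x:EIDLD_n^\beta(x)\ge\alpha\}$. Our bounds immediately give a quantitative form of the inclusions in \cite[Theorem 3]{FS}, uniform in both levels.

\begin{corollary}
Let $\epsilon_n(\beta)$ be the bound in part (b) of Theorem \ref{t1}, or of Theorem \ref{t2} if $Q$ is Gaussian. Almost surely, for all large $n$, all $\alpha$ and all $\beta\in[1/n,1]$,
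\[
R_\beta^{\alpha+\epsilon_n(\beta)}\subset R_{n,\beta}^\alpha\subset R_\beta^{\alpha-\epsilon_n(\beta)}.
\]
\end{corollary}

\section{Concluding Remarks}

Every projection of a large sample has some atypical neighborhoods, and they cause the logarithm on the line. In higher dimension, neighborhoods of one point in different directions contain mostly different observations, so no point has very atypical neighborhoods in many directions at once.

Theorem \ref{t2} concerns the exact integral over $Q$. A depth computed from finitely many directions is covered by Theorem \ref{t1}, with $Q$ their empirical measure. We have not decided whether the factor $\log\log N$ in Proposition \ref{p1}(b) is needed; it does not affect the almost sure rate. That rate is shown to be sharp for the class $\mathcal M$, not for each of its members.

\section{Appendix}

The letters $c$ and $C$ denote positive constants that may change from line to line.

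\subsection{Auxiliary results and proof of Theorem \ref{t1}}

\begin{lemma}\label{l1}
Let $F,z,\beta,\lambda,I^\pm,U,V$ be as in Section 2. Let $G$ be any law on $\RR$, let $d\in[0,\infty]$, and suppose that $U'=G((z,z+d])$ and $V'=G((z-d,z])$ satisfy $\beta-\eta\le U'+V'\le\beta$. Then $|U'-U|\le\epsilon+\eta$, where $\epsilon=\max_\pm|G(I^\pm)-F(I^\pm)|$.
\end{lemma}

\begin{proof}
If $d\ge\lambda$, then $U'\ge U-\epsilon$ and $V'\ge V-\epsilon$, so $U'\le\beta-V'\le U+\epsilon$. If $d\le\lambda$, then $U'\le U+\epsilon$ and $V'\le V+\epsilon$, so $U'\ge\beta-\eta-V'\ge U-\epsilon-\eta$.
\end{proof}

Put $S_n(A)=\sum_{i\le n}(1_A(X_i)-P(A))$. By (C) and Fubini's theorem, almost surely the $f(X_i)$ are distinct for $Q$-almost every $f$. For such $f$ and every $z$ we have $k-1\le R^++R^-\le k$. Hence $0\le ELD_n^\beta\le1/2$ and $|ELD_n^\beta-\psi(R^+/k)|\le2/k\le4/(n\beta)$. Also $|R^+/k-R^+/(n\beta)|\le1/(n\beta)$, and $\psi$ is $2$-Lipschitz on $[0,1]$. Lemma \ref{l1} with $\eta=2/n$ now gives
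\begin{equation}\label{e1}
|ELD_n^\beta(z,f)-LD^\beta(z,F_f)|\le\frac{2\max_\pm|S_n(f^{-1}I^\pm)|+10}{n\beta}.
\end{equation}
The variances of the two sums add up to at most $n\beta$. So for each fixed $x$,
\begin{equation}\label{e2}
E|EIDLD_n^\beta(x)-IDLD^\beta(x,P)|\le12(n\beta)^{-1/2}.
\end{equation}

Fix $n$ and a power of two $N$, and put $\kappa=n/N$. For a parameter $L$ with $3\le L\le\kappa$, define
\[
Y(A,f)=\frac12\sqrt{\frac L\kappa}\ \max_{n'\le n}\ \sup_{u\in\RR}|S_{n'}(A\cap\{f\le u\})|.
\]
When $A$ is a cell, or part of one, $f$ is the direction of that cell and we write $Y(A)$.

\begin{lemma}\label{l2}
\begin{enumerate}[(i)]
\item If $A_1,\dots,A_r$ are disjoint Borel sets with $P(A_i)\le1/N$, then for any $f_1,\dots,f_r$ we have $E\exp\sum_iY(A_i,f_i)\le e^{2Lr}$.
\item If $a\ge0$ and $P(A)\le e^{-a}/N$, then $E\exp(aY(A,f))\le e^{2L}$.
\end{enumerate}
\end{lemma}

\begin{proof}
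Let $b=\sqrt{L/\kappa}\le1$, let $\varepsilon_l$ be independent random signs, and put
\[
W_i=\max_{n'\le n}\sup_u\Big|\sum_{l\le n'}\varepsilon_l1\{X_l\in A_i,\ f_i(X_l)\le u\}\Big|.
\]
By symmetrization, $E\exp(a\sum_iY(A_i,f_i))\le E\exp(ab\sum_iW_i)$. Condition on the sample, and let $n_i$ be the number of observations in $A_i$. The $W_i$ are then independent, because the $A_i$ are disjoint. Apply L\'evy's maximal inequality \cite[Proposition 2.3]{LT91} first in $n'$ and then in $u$. It shows that the tail of $W_i$ is at most four times that of the absolute value of a sum of $n_i$ signs. Thus $E_\varepsilon e^{abW_i}\le8\cosh(ab)^{n_i}$. Since $\sum n_i$ is binomial and $\cosh(ab)-1\le b^2(\cosh a-1)$,
\[
E\exp\Big(a\sum_iY(A_i,f_i)\Big)\le8^r\exp\Big\{LN\sum_iP(A_i)\,(\cosh a-1)\Big\}.
\]
Both claims follow from $8\le e^L$, $\cosh1-1\le1$ and $\cosh a-1\le e^a$.
\end{proof}

Let $\Delta^*$ be the supremum of $\Delta_{n'}(\beta)$ over $n/2\le n'\le n$ and over $\beta\in[1/n',1]$ with $N_\beta=N$. For these values $\kappa/4\le n'\beta\le\kappa$, and either $N=1$ or $\beta<1/N$. For $\iota\in\{-1,0,1\}$, let $T_f^\iota(x)$ be the cell in direction $f$ that lies $\iota$ places after the one containing $x$, or the empty set if there is none. A set of mass less than $1/N$ contains no cell, so for $z=f(x)$ these three sets cover $f^{-1}I^\pm$. By (\ref{e1}),
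\begin{equation}\label{e3}
|ELD_{n'}^\beta(f(x),f)-LD^\beta(f(x),F_f)|\le\frac{32\sum_\iota Y(T_f^\iota(x))+40}{\sqrt{L\kappa}}.
\end{equation}

To prove Theorems \ref{t1} and \ref{t2} it is enough to show that for $t\ge0$,
\begin{equation}\label{e4}
\PP\big(\Delta^*>C\sqrt{(\Lambda+t)/\kappa}\big)\le e^{-t},
\end{equation}
with $\Lambda=1+\log N$ and $\Lambda=\bar\Lambda_N(P)$ respectively. Part (a) is then immediate. For part (b), take $n=2^i$, $N\in\{1,2,4,\dots,2^i\}$ and $t=3\log i$, and apply the Borel--Cantelli lemma to $\sum(i+1)i^{-3}<\infty$.

\begin{proof}[Proof of Theorem \ref{t1}]
Take $L=\log N+t+3$. If $L>\kappa$, then (\ref{e4}) holds because $\Delta^*\le1/2$. Otherwise let $Y_f^*$ be the maximum of $Y$ over the $N$ cells in direction $f$. Jensen's inequality and Lemma \ref{l2} give $E\exp\int Y_f^*dQ\le Ne^{2L}$. Hence $\PP(\int Y_f^*dQ>3L)\le e^{-t}$, and (\ref{e4}) follows from (\ref{e3}).
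\end{proof}

\subsection{Proof of Theorem \ref{t2}}

We use two classical devices. One is the replacement of an integral by a short random average, known as Maurey's empirical method \cite{P81}. The other is the Gaussian rotation of Maurey and Pisier \cite{P86}, which here reduces the problem to the plane. The main step is the following planar estimate.

\begin{lemma}\label{l3}
Let the observations have a law $\mu$ on $\RR^2$ as in Definition 1. Let $t\ge0$ and suppose that $L=\Lambda_N(\mu)+t+2\le\kappa$. For each $\iota$ there is a random variable $Z\ge0$ with $EZ\le e^{-t}/3$ such that
\[
\int Y(T_\theta^\iota(y))\,d\omega(\theta)\le140L+Z\qquad\text{for all }y\in\RR^2.
\]
\end{lemma}

\begin{proof}
Let $q$ attain the minimum in $\Lambda_N(\mu)$, and drop $\iota$ from the notation. A cell $T$ has \emph{level} $\ell\in\{0,1,\dots\}$ if $e^{-\ell-1}<s(T)\le e^{-\ell}$. Let $\Theta_\ell(y)$ be the set of $\theta$ for which $T_\theta(y)$ is a cell of level $\ell$. We treat each level separately.

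\emph{Step 1: sampling directions.} Put $m=\lceil e^{\ell/2}/2\rceil\le e^{\ell/2}$. Draw $\theta_1,\dots,\theta_m$ independently from $\omega$ and independently of the sample. Write $E_\theta$ and $E_X$ for expectation over the angles and over the sample. Call a cell $T$ in direction $\theta_i$ \emph{admissible} if it has level $\ell$ and
\[
\sum_{i'\ne i}\max_jN\mu(T\cap T_{\theta_{i'},j})\le e^{-\ell/2}.
\]
Given $\theta_i$, for a cell of level $\ell$ this sum has mean $(m-1)s(T)\le e^{-\ell/2}/2$. So the cell is admissible with conditional probability at least $1/2$. Let $J(y)$ be the set of $i$ for which $T_{\theta_i}(y)$ is admissible. For every sample and every $y$,
\begin{equation}\label{e5}
\int_{\Theta_\ell(y)}Y(T_\theta(y))\,d\omega\le\frac2mE_\theta\sum_{i\in J(y)}Y(T_{\theta_i}(y)),\qquad
\frac{E_\theta|J(y)|}m\le\omega(\Theta_\ell(y)).
\end{equation}

\emph{Step 2: counting.} Call the indexed family $(T_{\theta_i}(y))_{i\in J(y)}$ the \emph{configuration} of $y$. It does not depend on the sample. Let $M$ be the total number of cells of level $\ell$ in the $m$ directions. For each of these cells, two half-planes decide whether it equals $T_{\theta_i}(y)$. Since $2M$ half-planes produce at most $1+2M+\binom{2M}2$ membership patterns, there are at most $(1+2M)^2$ configurations. From $q+\log(1+\Phi_q)\le L-2$ we get
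\[
E_\theta M\le m\,\Phi_q\,e^{q(\ell+1)}\le e^{L(\ell+1)-2},\qquad\text{so}\qquad E_\theta(1+2M)\le e^{L(\ell+1)}.
\]

\emph{Step 3: private and shared parts.} In a configuration $(T_i)_{i\in J}$, let $O_i$ be the part of $T_i$ covered by the other cells of the configuration, and let $A_i=T_i\setminus O_i$. The $A_i$ are disjoint, and $\mu(O_i)\le e^{-\ell/2}/N$ by admissibility. Taking the outer maximum over all configurations, put
\[
D=\max\sum_{i\in J}(Y(A_i)-2L),\qquad H=\max\ \max_{i\in J}Y(O_i),
\]
where an empty sum or maximum is zero. Lemma \ref{l2} gives
\[
E_Xe^D\le(1+2M)^2,\qquad E_Xe^{\ell H/2}\le(1+2M)^2me^{2L}.
\]
Take square roots, use Jensen's inequality, and average over the angles. By Step 2,
\[
Ee^{D/2}\le e^{L(\ell+1)},\qquad Ee^{\ell H/4}\le e^{L(\ell+2)+\ell/4}\le e^{3L\ell}\quad(\ell\ge2).
\]
For $\ell\le1$ we have $m=1$ and $H=0$. Put $D'=(D-4L(\ell+1))_+$ and $H'=(H-16L)_+$. Since $u_+\le e^u$,
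\begin{equation}\label{e6}
ED'\le2e^{-L(\ell+1)},\qquad EH'\le2e^{-L\ell}\,1\{\ell\ge2\}.
\end{equation}

\emph{Step 4: summing.} As $Y(T_i)\le Y(A_i)+Y(O_i)$, every configuration satisfies
\[
\sum_{i\in J}Y(T_i)\le2L|J|+D+|J|H\le18L|J|+4L(\ell+1)+D'+mH'.
\]
Let $Z_\ell=2E_\theta(D'+H')$, which does not depend on $y$. By (\ref{e5}),
\[
\int_{\Theta_\ell(y)}Y(T_\theta(y))\,d\omega\le36L\,\omega(\Theta_\ell(y))+16L(\ell+1)e^{-\ell/2}+Z_\ell.
\]
The sets $\Theta_\ell(y)$ are disjoint and $36+16(1-e^{-1/2})^{-2}<140$. Summing over $\ell$ gives the bound with $Z=\sum_\ell Z_\ell$. Finally, (\ref{e6}) and $L\ge t+3$ give $EZ\le5e^{-L}\le e^{-t}/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
For $\tau=(g,h)$ put $f_\theta=g\cos\theta+h\sin\theta$. Since $Q$ is Gaussian, $\int\phi\,dQ=E_\tau\int\phi(f_\theta)\,d\omega(\theta)$ for bounded measurable $\phi$. For fixed $\tau$, the depths in the directions $f_\theta$ depend only on the point $(g(x),h(x))$ and the planar sample $(g(X_i),h(X_i))$.

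Put $L_\tau=\Lambda_N(\mu_\tau)+t+2$. By Lemma \ref{l3}, the $\omega$-integral of the left side of (\ref{e3}), with $f=f_\theta$, is at most
\[
C\sqrt{L_\tau/\kappa}+32Z_\tau/\sqrt\kappa
\]
for all $x$, $n'$ and $\beta$. Here $Z_\tau$ is the sum of the three variables supplied by the lemma, so $E_XZ_\tau\le e^{-t}$. If $L_\tau>\kappa$, the same bound holds with $Z_\tau=0$. The construction of $Z_\tau$ is jointly measurable, because a configuration occurs exactly when a finite Boolean combination of linear inequalities in $y$, with measurable coefficients, has a solution. Integrating over $\tau$ and using Jensen's inequality,
\[
\Delta^*\le C\sqrt{(\bar\Lambda_N(P)+t+2)/\kappa}+32E_\tau Z_\tau/\sqrt\kappa.
\]
By Markov's inequality $\PP(E_\tau Z_\tau>1)\le e^{-t}$, which proves (\ref{e4}).
\end{proof}

\subsection{Proof of Proposition \ref{p1}}

We use the following known facts. A log-concave element has $E\|X\|^2<\infty$, and a planar log-concave law with nonsingular covariance has a log-concave density, whose marginal densities and tail functions are log-concave \cite{B74,LV07}. There are absolute constants $r_0\le1$, $c_0$ and $C_0$ such that every planar log-concave density with mean zero and identity covariance is at most $C_0$ everywhere, and at least $c_0$ on the disc $B(0,r_0)$ \cite[Theorem 5.14]{LV07}. By Fernique's theorem, $\|\xi\|$ has Gaussian tails and $\int\|f\|^2dQ<\infty$ \cite[Chapter 3]{LT91}.

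\begin{lemma}\label{l4}
Let $W$ have rank at least two and $E\|W\|^2<\infty$. Let $\sigma_1^2\ge\sigma_2^2$ be the eigenvalues of the covariance matrix $\Sigma_\tau$ of $(g(W),h(W))$. Then $\log\sigma_1$ and $\log\sigma_2$ are integrable in $\tau$.
\end{lemma}

\begin{proof}
Since $E_\tau\sigma_1^2<\infty$, it suffices to bound $\log\det\Sigma_\tau$ below by an integrable function. Center $W$ and let $W'$ be an independent copy. Then $\det\Sigma_\tau=\frac12E_{W,W'}\delta^2$, where $\delta=g(W)h(W')-g(W')h(W)$. For fixed $(W,W')$, let $\Gamma$ be the covariance matrix of $(g(W),g(W'))$ under $Q$. Then $\delta$ is distributed as $\sqrt{\det\Gamma}$ times the determinant of a standard Gaussian $2\times2$ matrix, whose absolute value has an integrable logarithm. With positive probability $W$ and $W'$ are linearly independent, and then $\det\Gamma>0$ by non-degeneracy. So $B=\{\det\Gamma\ge\epsilon\}$ has positive probability for some $\epsilon>0$. Jensen's inequality gives $\log\det\Sigma_\tau\ge\log(\PP(B)/2)+E_{W,W'}(\log\delta^2\mid B)$, and the negative part of the right side is integrable in $\tau$.
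\end{proof}

\emph{Gaussian, Student and log-concave laws.} Apply Lemma \ref{l4} to $\xi$ in the first two cases and to $X$ in the third. Center $\mu_\tau$ and transform it by $\Sigma_\tau^{-1/2}$. Let $\rho$ be the resulting density. For a unit vector $u$, let $\rho_u$ and $F_u$ be the marginal density and distribution function. We claim that, in the interior of the support,
\begin{equation}\label{e7}
\rho(y)\le K(p)\frac{\rho_u(z)^2}p,\qquad z=\langle u,y\rangle,\quad p=\min\{F_u(z),1-F_u(z)\}.
\end{equation}
Here $K(p)=C\log^2(e/p)$ for a general log-concave law, $K(p)=C$ for the laws in (a), and $C\ge1$ does not depend on $\tau$ or $u$.

In the Gaussian case, $\rho(y)\le\rho_u(z)$ and $p\le C\rho_u(z)$. In the Student case, $\rho(y)\le C(1+|z|)^{-\nu-2}$, $\rho_u(z)\asymp(1+|z|)^{-\nu-1}$ and $p\asymp(1+|z|)^{-\nu}$. Both give (\ref{e7}).

In the log-concave case we may assume $z\ge0$. Put $\bar F=1-F_u$, $\eta=\bar F(z)/\rho_u(z)$ and $C_1=\max\{1,1/(2r_0c_0)\}$. The hazard rate $\rho_u/\bar F$ is nondecreasing and at least $1/C_1$ at zero. Hence $\eta\le C_1$ and $p\le\bar F(z)\le e^{-z/C_1}$. Let $\epsilon=\eta/(C_1(1+z))\le1$. On the disc $(1-\epsilon)y+\epsilon B(0,r_0)$, log-concavity gives $\rho\ge\min\{\rho(y),c_0\}\ge c_0\rho(y)/C_0$. This disc lies in $\{\langle u,\cdot\rangle\ge z-\eta\}$, and $\bar F(z-\eta)\le e\bar F(z)$ by concavity of $\log\bar F$. Therefore $\rho(y)\epsilon^2\le C\bar F(z)$, that is,
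\[
\rho(y)\le C(1+z)^2\rho_u(z)^2/\bar F(z)\le C(1+z)^2\rho_u(z)^2/p.
\]
In general $z\le C_1\log(1/p)$. If the support is bounded and finite-dimensional, equivalence of norms gives $|f(X-EX)|\le C(\operatorname{Var}f(X))^{1/2}$ almost surely for all $f$, so $z\le C$. This proves (\ref{e7}).

Let $T=T_{\theta,j}$, let $T'$ be a cell in direction $\theta'$, and put $\bar\jmath=\min\{j,N+1-j\}$. After standardization their directions are unit vectors $u,u'$ with $|\det(u,u')|\ge(\sigma_2/\sigma_1)|\sin(\theta-\theta')|$. Bound $\rho$ by the geometric mean of the bounds (\ref{e7}) for $u$ and $u'$, and change variables to $a=F_u(\langle u,y\rangle)$ and $a'=F_{u'}(\langle u',y\rangle)$. The joint density of $(a,a')$ is then at most $w(a)w(a')/|\det(u,u')|$, where $w(a)=\sqrt{K(p)/p}$ with $p=\min\{a,1-a\}$. The integral of $w$ over $[(j-1)/N,j/N]$ is at most $C\sqrt{K(1/N)/(N\bar\jmath)}$. With $K'=K(1/N)\sigma_1/\sigma_2$ we obtain
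\[
N\mu_\tau(T\cap T')\le\frac{CK'}{\sqrt{\bar\jmath}\,|\sin(\theta-\theta')|}.
\]
The left side is at most one, so it is also bounded by the square root of the right side. As $|\sin|^{-1/2}$ is integrable, $s(T)\le C\sqrt{K'}\,\bar\jmath^{\,-1/4}$. Thus $\Phi_8\le C(K')^4$ and $\Lambda_N(\mu_\tau)\le C+4\log K'$. By Lemma \ref{l4}, $\bar\Lambda_N(P)\le C+4\log K(1/N)$, as required.

\medskip
\emph{The law of $X=Z+\xi$.} Apply Lemma \ref{l4} to $\xi$. The law $\mu_\tau$ is the convolution of some law with $N(0,\sigma_2^2I)$. So, given the projection in direction $\theta'$, the projection in direction $\theta$ is a mixture of normal laws with standard deviation $\sigma_2|\sin(\theta-\theta')|$. A cell $T$ of width $w$ therefore has $N\mu_\tau(T\cap T')\le w/(\sigma_2|\sin(\theta-\theta')|)$, and as above $s(T)^2\le Cw/\sigma_2$. The tail assumption gives $b_N=O((\log N)^C)$ with $\PP(\|X\|>b_N)<1/N$. Apart from the two extreme cells, the widths in any direction add up to at most $2(\|g\|+\|h\|)b_N$. Hence $\Phi_2\le2+C(\|g\|+\|h\|)b_N/\sigma_2$, and $\bar\Lambda_N(P)\le C+\log(1+b_N)$. This completes (a) and (b).

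\medskip
\emph{Part (c).} Fix $\tau$, and let $\mu$ and $\mu_a$ be the planar images of $P$ and $P_a$, with scores $s$ and $s_a$. Let $T$ be a cell of $\mu$ in direction $\theta$, and let $B$ run over the cells of $\mu_a$ in that direction. Since $\mu_a(T)\le K/N$, the number $b_a(T,B)=N\mu_a(T\cap B)$ is positive for at most $K+2$ cells $B$. The same holds for a cell $T'$ of $\mu$ and the cells $B'$ of $\mu_a$ in direction $\theta'$. Therefore
\[
N\mu(T\cap T')\le K(K+2)\sum_{a,B}\min\Big\{b_a(T,B),\ \max_{B'}N\mu_a(B\cap B')\Big\}.
\]
Maximizing over $T'$ and integrating over $\theta'$ gives $s(T)\le K(K+2)\sum_{a,B}\min\{b_a(T,B),s_a(B)\}$. At most $A(K+2)$ terms are nonzero. So, with $K_1=AK(K+2)^2$,
\[
s(T)^{q+1}\le K_1^{q+1}\sum_{a,B}b_a(T,B)\,s_a(B)^q.
\]
As $\sum_Tb_a(T,B)=1$, we get $\Phi_{q+1}(\mu)\le K_1^{q+1}\sum_a\Phi_q(\mu_a)$. Take for $q$ the largest of the minimizers in the $\Lambda_N(\mu_a)$. Since $\Phi_q$ is nonincreasing in $q$, this gives $\Lambda_N(\mu)\le C_{A,K}\sum_a\Lambda_N(\mu_a)$. Integrate over $\tau$. \qed

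\subsection{Proofs of Theorems \ref{t3} and \ref{t4}}

We use the standard reduction of estimation to testing \cite[Chapter 2]{T09}, with two families of perturbations.

\begin{lemma}\label{l5}
Let $P_0$ be a continuous law on $\RR$. Let $J_1,\dots,J_M$ be disjoint bounded intervals of mass $\beta$, with midpoints $z_j$, whose right halves have masses $p_j\beta$ with $p_j\in[1/4,3/4]$. For $0<\delta\le1/4$, obtain $P_j$ by multiplying $P_0$ by a constant on each half of $J_j$, so that $p_j$ becomes $p_j+\delta$ and $J_j$ keeps its mass. Then $LD^\beta(z_j,P_0)=\psi(p_j)$, $LD^\beta(z_j,P_j)=\psi(p_j+\delta)$, and
\[
d_{TV}\Big(P_0^n,\ \frac1M\sum_{j=1}^MP_j^n\Big)\le\frac12\sqrt{\frac{e^{6n\beta\delta^2}-1}M}.
\]
\end{lemma}

\begin{proof}
The depths follow from the definition. The $P_0$-integral of $(dP_j/dP_0)(dP_{j'}/dP_0)$ equals $1$ if $j\ne j'$, and $1+\beta\delta^2/(p_j(1-p_j))\le e^{6\beta\delta^2}$ if $j=j'$. So the $\chi^2$ divergence of the mixture from $P_0^n$ is at most $(e^{6n\beta\delta^2}-1)/M$, and $d_{TV}\le\frac12\sqrt{\chi^2}$.
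\end{proof}

\begin{lemma}\label{l6}
Let $Q$ be Gaussian and non-degenerate, and fix $v\ne0$ in $\EE$. There are $c,C>0$ and $\beta_0\in(0,1/4]$ such that for all $\beta\le\beta_0$ and $s\in[0,1/2]$ some $P_s^*\in\mathcal P^*$ satisfies
\[
KL(P_s^*,P^*)\le C\beta s^2,\qquad IDLD^\beta(v/\beta,P_s^*)-IDLD^\beta(v/\beta,P^*)\ge cs.
\]
\end{lemma}

\begin{proof}
First let $F$ be the standard Cauchy law, $z>0$, and let $\gamma<1$ be the locality level. The subtraction formula for the arctangent gives $\cot(\pi U)-\cot(\pi V)=2z$, with $U+V=\gamma$. Differentiating at fixed $z$,
\[
\partial_\gamma U=\frac{\sin^2(\pi U)}{\sin^2(\pi U)+\sin^2(\pi V)}.
\]
Put $p=U/\gamma$, fix $R\ge1$, and let $\gamma\to0$ with $\gamma z\in[1/(2R),R]$. Uniformly, $1/p-1/(1-p)=2\pi\gamma z+o(1)$, so $p$ stays in a compact subset of $(0,1/2)$. Hence for small $\gamma$,
\begin{equation}\label{e8}
\gamma\,\partial_\gamma LD^\gamma(z,F)=2(1-2p)(\partial_\gamma U-p)=-\frac{2p(1-p)(1-2p)^2}{p^2+(1-p)^2}+o(1)\le-c_R<0.
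\end{equation}

Let $\sigma_f^2=\operatorname{Var}f(\xi)$, so that $f(X)/\sigma_f$ has law $F$ under $P^*$. The sets
\[
G_R=\{f\neq0:1/R\le|f(v)|/\sigma_f\le R,\ \|f\|\le R\sigma_f\}
\]
increase to a set of full $Q$-measure. Choose $R_0$ with $Q(G_{R_0})\ge1/2$, and then $R\ge R_0$ with $Q(G_R^c)\le c_{R_0}/32$. Let $B=\{y:\|y\|>1/(5R(R+1)\beta)\}$. Since $P^*(\|y\|>r)\le E\|\xi\|/r$, we have $P^*(B)\le C\beta\le1/2$ for small $\beta$. Let $P_s^*$ have density $1+s(1_B-P^*(B))$ with respect to $P^*$. Then $P_s^*\in\mathcal P^*$ and $KL\le\chi^2\le C\beta s^2$. On $B$ the density is a constant $a\in[1+s/2,3/2]$.

Let $f\in G_R$. By symmetry suppose $f(v)>0$, and put $z=f(v)/(\beta\sigma_f)$. The mass of $F$ to the right of $z-\lambda$ is at most $1/(\pi z)+\beta\le(R+1)\beta$. Thus $z-\lambda\ge1/(4(R+1)\beta)$ for small $\beta$. So every $y$ with $f(y)/\sigma_f\ge z-\lambda$ lies in $B$, and the perturbation multiplies the projected law by $a$ on the whole neighborhood of $z$. The univariate depth therefore changes from $LD^\beta(z,F)$ to $LD^{\beta/a}(z,F)$. By (\ref{e8}) the change is nonnegative on $G_R$, and at least $c_{R_0}\log a\ge c_{R_0}s/4$ on $G_{R_0}$. For the remaining $f\ne0$, Lemma \ref{l1} with $\eta=0$ and $\epsilon\le s\beta$ bounds its absolute value by $2s$. The integrated change is at least $c_{R_0}s/8-c_{R_0}s/16$.
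\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
The upper bounds follow from $\Delta_n\le1/2$ and from integrating the tail bounds in Theorems \ref{t1} and \ref{t2}. If $\dim\EE\ge2$, Proposition \ref{p1}(a) and (c) bound the overlap index uniformly over $\mathcal P^*$.

For the lower bound in (a), let $(e_i)$ be dense in the unit ball and let $u_i$ be independent and uniform on $[0,1]$. Each $f\ne0$ is almost surely nonzero at $\sum2^{-i}u_ie_i$. By Fubini's theorem there is $v$ with $f(v)\ne0$ for $Q$-almost every $f$. For a continuous real variable $W$, the law of $Wv$ satisfies (C), and its IDLD at $zv$ is the local depth of $z$ under the law of $W$. So it suffices to work on $\RR$.

Let $M=\lfloor1/\beta\rfloor$ and take $M$ disjoint intervals of length $\beta$ in $[0,1]$. Let $P_0$ have density $3/2$ on their left halves, $1/2$ on their right halves, and $1$ on the rest of $[0,1]$. Use Lemma \ref{l5} with
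\[
\delta=\min\big\{1/4,\sqrt{\log(1+M)/(6n\beta)}\big\}\ge c\,r_n(\beta).
\]
The total variation distance is at most $1/2$. The depth of $z_j$ is $3/8$ under $P_0$ and at least $3/8+\delta/2$ under $P_j$. Consider the test that rejects $P_0^n$ in favor of the mixture when $\max_j\hat D(z_jv)\ge3/8+\delta/4$. Its two error probabilities add up to at least $1/2$. Hence the risk of $\hat D$ is at least $\delta/16$ under one of $P_0,\dots,P_M$.

For (b) with $\dim\EE=1$, we may take $P^*$ standard Cauchy, which gives mass $1/4$ to $[0,1]$. Keep $P^*$ outside $[0,1]$. Inside, use the same construction with $M=\lfloor1/(4\beta)\rfloor$ intervals of length $4\beta$ and all densities divided by four. On $[0,1]$ the densities of $P_0,\dots,P_M$ lie in $[1/8,3/8]$ and that of $P^*$ lies in $[1/(2\pi),1/\pi]$. So these laws belong to $\mathcal P^*$, and the same argument applies.

If $\dim\EE\ge2$, use Lemma \ref{l6} with $s=c'(n\beta)^{-1/2}$. For small $c'$, Pinsker's inequality bounds the total variation distance between the two laws of the sample by $1/2$. The depths at $v/\beta$ differ by at least $cs$, so the risk is at least $cs/8$ under one of the two laws.
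\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
(a) Suppose that $n\beta_n\le K$ along a subsequence. By Lebesgue's differentiation theorem and Fubini's theorem, there is $x$ such that $F_f$ has a finite positive derivative at $z=f(x)$ for $Q$-almost every $f$. For such $f$, $LD^{\beta_n}(z,F_f)\to1/2$. Consider the event that $(z-1/n,z]$ contains no projected observation and $(z,z+1/n]$ contains at least $K$. By the Poisson limit theorem its probability has a positive limit. On this event $ELD_n^{\beta_n}(z,f)=0$, and in any case $ELD_n^{\beta_n}\le1/2$. Fatou's lemma gives $\liminf E(IDLD^{\beta_n}(x,P)-EIDLD_n^{\beta_n}(x))>0$ along the subsequence. As the depths are bounded, this excludes convergence in probability.

(b) Sufficiency follows from Theorem \ref{t1}(b). Suppose that $\Delta_n(\beta_n)\to0$ in probability and $n\beta_n\le K\log n$ along a subsequence. By (a), $n\beta_n\to\infty$. For large $n$ in the subsequence, a fixed compact interval on which the density is continuous and positive contains $M\ge\sqrt n$ disjoint intervals of mass $\beta_n$. Their proportions $p_j$ tend to $1/2$ uniformly. Use Lemma \ref{l5} with $P_0=P$ and a fixed $\delta\le1/4$ such that $6K\delta^2<1/2$. The total variation distance tends to zero. Also $\psi(p_j+\delta)\to1/2-2\delta^2$. By (\ref{e2}), the event $\{\min_jEIDLD_n^{\beta_n}(z_j)\le1/2-\delta^2\}$ has probability tending to one under the mixture, and hence under $P$. This is a contradiction, because $\psi(p_j)\to1/2$ uniformly.

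(c) The upper bound follows from Corollary \ref{c1} and $\Delta_n\le1/2$. For the lower bound let $n_i=\lceil e^{i^2}\rceil$ and $\mathcal F_i=\sigma(X_1,\dots,X_{n_i})$. For $i\ge2$ use Lemma \ref{l6} with
\[
\beta=\beta_{n_i},\qquad s=s_i=\eta\min\big\{1,\sqrt{\log i/(n_i\beta)}\big\},
\]
where the constant $\eta\le1/2$ is so small that $n_iKL(P_s^*,P^*)\le\frac12\log i$. Let
\[
A_i=\{EIDLD_{n_i}^\beta(v/\beta)\ge IDLD^\beta(v/\beta,P^*)+cs_i/2\}.
\]
Since $s_i\sqrt{n_i\beta}\to\infty$, (\ref{e2}) shows that the probability of $A_i$ tends to one when all $n_i$ observations have law $P_s^*$. By Pinsker's inequality this remains true when the first $n_{i-1}$ have law $P^*$, because $n_{i-1}KL(P_s^*,P^*)\to0$. So there are events $B_i\in\mathcal F_{i-1}$ with $\PP(B_i)\to1$ on which $A_i$ has conditional probability at least $1/2$ if the remaining observations are drawn from $P_s^*$.

Any two probability measures satisfy $KL(\PP',\PP)\ge\PP'(A)\log(1/\PP(A))-\log2$ for every event $A$. Applied to the remaining observations, this gives $\PP(A_i\mid\mathcal F_{i-1})\ge1_{B_i}/(4i)$ under $P^*$. The ratio $(\sum_{i=2}^I1_{B_i}/i)/(\sum_{i=2}^I1/i)$ tends to one in $L^1$, so $\sum_i1_{B_i}/i=\infty$ almost surely. By L\'evy's conditional Borel--Cantelli lemma, infinitely many $A_i$ occur almost surely. Since $\log\log n_i\sim2\log i$, the lower bound follows.
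\end{proof}

\end{document}
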